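# When Does Steered Haar-Wavelet Inpainting Follow Its Guide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inpainting method of Chan, Setzer, and Steidl applies soft shrinkage to Haar coefficients that are rotated along a guide field. We study its output for a fixed hole as the pixel size $h$ tends to zero, with thresholds of size $o(h)$ and fixed ratios. Suppose that the hole lies in a tubular neighborhood of a smooth edge and that the guide directions converge to the edge normals. For equal thresholds along and across the guide, the edge is recovered if its direction varies by less than two radians in the hole, and it is not recovered if it varies by more. For smaller thresholds and direction errors, we show that a recovered edge has error of exact order $\sqrt h$ unless it is axis-parallel, and we characterize its blur profile. For smooth images without critical points or closed level lines in the hole, we prove a weighted version of the criterion. We also show that the method without steering is fourth-order accurate in the size of the hole if both partial derivatives of the image are nonzero and the thresholds lie between $h^2$ and $h$.

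**Key words.** image inpainting, Haar wavelets, anisotropic total variation, calibration, error estimates

**AMS subject classifications.** 68U10, 65K10, 49J45

## 1. Introduction.

Let $f$ be an image on the grid of width $h=1/n$ in the unit square, and let $\Omega$ be an open set with $\overline\Omega\subset(0,1)^2$. The pixels in $\Omega$ are missing. We call an image *admissible* if it agrees with $f$ at all other pixels, and we measure errors by $\|w\|_1:=h^2\sum_x|w(x)|$. Chan, Setzer, and Steidl [8] proposed the following method for filling in $\Omega$.

> **Algorithm S (Steered soft shrinkage)**
>
> Input: an initial image and a unit vector $v_Q$ for every position $Q$ of the undecimated Haar transform at the levels $k=1,\dots,m$. Repeat the following steps.
>
> (i) Compute the transform. Write each pair of first-order coefficients in the basis $v_Q,v_Q^\perp$. Apply soft shrinkage to these two components with thresholds $\lambda p_k$ and $\mu\lambda p_k$, and to the diagonal coefficient with threshold $\lambda q_k$. Rotate back and synthesize.
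>
> (ii) Reset the known pixels.
>
> Output: the limit $u_h$.

The numbers $m$ and $\mu,p_k,q_k>0$ are fixed. Algorithm (C) of [8] is the case
$$\mu=1,\qquad p_k=2^{-k/2},\qquad q_k=2^{-k/2}\lambda_{11}/\lambda,$$
where the $v_Q$ are the gradient directions of a smoothed guess. Algorithm (B) has the same thresholds and $v_Q=(1,0)$.

Algorithm (C) shrinks equally strongly along and across the guide. Its penalty is of total variation (TV) type and therefore favors short level lines. This raises the question of whether the output follows a curved guide at all. We answer it for $h\to0$ and $\lambda=o(h)$, assuming that the $v_Q$ approach the normals of the level lines. The geometric hypotheses are given in section 2.

- An edge is recovered if its direction varies by less than $2\mu$ in the hole. It is not recovered if its direction varies by more (Theorem 5.3). Smooth images obey a weighted form of this rule (Theorem 4.1).
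- If $\lambda=o(h^{3/2})$ and the direction error is $o(\sqrt h)$, a recovered edge is blurred over a width of order $\sqrt h$ unless it is axis-parallel. The profile solves a convex limit problem (Theorem 5.4).
- Under an explicit further condition, the profile is a linear ramp (Theorem 5.5). For one level of Algorithm (C), its width is asymptotically
$$\left(h\,\frac{\lambda_{11}}{\lambda}\,\frac{\int|\sin2\theta|\,ds}{1-\Theta^2/4}\right)^{1/2},$$
where $\theta$ is the angle of the normal and $\Theta$ is its total change.
- If $h^2\ll\lambda\ll h$ and both partial derivatives of a smooth image are nonzero, the method without steering has error $O(L^4)$ on a hole of size $L$ (Theorem 4.3). Steering can lower this order.

We do not treat the borderline cases of the criteria or the estimation of directions from incomplete data.

Rotated $\ell_1$ regularizers were used in [4, 16]. The ability of directional TV to bridge long gaps is illustrated in [17], and kinking and blur in guided shell-based methods are analyzed in [13]. Error bounds for harmonic, biharmonic, and TV inpainting can be found in [9, 10]. For frame methods, $\Gamma$-convergence is studied in [6], recovery from random samples in [5], and recovery of straight line singularities across shrinking gaps in [12, 14]. We know of no earlier sharp criterion for the recovery of curved level lines by a frame method in a hole of fixed size. The closest result on blur is [7], which finds the exponent $2/3$ for a diagonal edge in finite difference TV denoising.

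Several of our ideas have known sources. Calibrations are classical, see [1], and the blur is obtained by an asymptotic development in the sense of [3]. For concentric circles, the constant 2 is familiar from the Karlsruhe (or Moscow) metric, whose shortest paths use circular arcs only up to an angle of two radians [15]. Theorem 4.3 is related to the fact that Coons patches minimize the mixed derivative; see [11].

Section 2 constructs the calibrations, and section 3 transfers them to the discrete method. Sections 4 and 5 deal with smooth images and with edges. Section 6 gives explicit examples.

## 2. Anisotropic regularization and calibrations.

Let $v$ be a smooth unit vector field near $\overline\Omega$, and set $v^\perp:=(-v_2,v_1)$ and $\kappa:=\operatorname{div}v$. The continuous model behind Algorithm S is
$$\int |v\cdot\nabla u|+\mu\,|v^\perp\cdot\nabla u|\,dx .$$
By a *calibration* we mean three smooth functions $\rho,b,S$ near $\overline\Omega$ such that
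$$\operatorname{div}(\rho v+bv^\perp)=0,\qquad 0\le\rho\le1,\qquad \sup|b|<\mu,\qquad \operatorname{div}(Sv^\perp)\ge1. \tag{1}$$

**Setting I (Smooth images).** Near $\overline\Omega$, the image $f$ consists of the samples of a smooth function $g$ with $\nabla g\neq0$. No closed level line of $g$ lies in $\overline\Omega$. We put $v:=\nabla g/|\nabla g|$ and $\omega:=1/|\nabla g|$. For $M\subset\overline\Omega$, let
$$\mu^*(M):=\sup_\gamma\frac{\left|\int_\gamma\kappa\,\omega\,ds\right|}{\omega(x)+\omega(y)}, \tag{2}$$
where $\gamma\subset M$ runs through the compact arcs of level lines and $x,y$ are the endpoints of $\gamma$. We have $\mu^*(\Omega)=\mu^*(\overline\Omega)$ whenever every level arc in $\overline\Omega$ is a limit of level arcs in $\Omega$.

**Lemma 2.1.** *In Setting I the following hold.*

(i) *If $\mu>\mu^*(\overline\Omega)$, there is a calibration with $\rho=1$.*

(ii) *If $\mu<\mu^*(\Omega)$, there is $\psi\in C_c^\infty(\Omega)$ with $\int\mu|v^\perp\cdot\nabla\psi|-\kappa\psi\,dx<0$.*

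*Proof.* (i) Orient the level lines by $v^\perp$, and fix $\mu'\in(\mu^*(\overline\Omega),\mu)$. The field $v^\perp/\omega=(\nabla g)^\perp$ is divergence free. Hence $b=T/\omega$ has the required properties if
$$dT/ds=-\kappa\omega\ \text{ along the level lines},\qquad |T|<\mu'\omega. \tag{3}$$

Fix a level $c$. The components of $K_c:=\overline\Omega\cap\{g=c\}$ are compact arcs or points. Each lies in a slightly longer open arc whose endpoints are outside $\overline\Omega$ and whose subarcs have quotient (2) below $\mu'$. Choose a finite subcover, cut it at all endpoints, and shorten the pieces slightly. This gives finitely many disjoint compact arcs whose interiors cover $K_c$.

Let $T_0$ be a primitive of $-\kappa\omega$ on one of these arcs. Then $|T_0(x)-T_0(y)|<\mu'(\omega(x)+\omega(y))$ for all $x,y$, so that
$$\max(T_0-\mu'\omega)<\min(T_0+\mu'\omega).$$
Subtracting a number between these two values from $T_0$, we obtain (3) on the arc. Solving the same differential equation on the neighboring level lines extends the solution smoothly to a thin flow box. By compactness, the boxes cover $\overline\Omega\cap\{|g-c|<r_c\}$ for some $r_c>0$. Denote the solution on them by $T_c$.

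Take a finite partition of unity $\chi_c$ near $g(\overline\Omega)$ subordinate to the intervals $(c-r_c,c+r_c)$. Since $\chi_c(g)$ is constant on level lines, $T:=\sum\chi_c(g)T_c$ satisfies (3) near $\overline\Omega$. The same construction with $dT/ds=\omega$ and without a bound yields $S$.

(ii) Take an arc $\gamma\subset\Omega$ with quotient larger than $\mu$. Near $\gamma$, use the coordinates $c=g$ and the time $t$ of the flow of $(\nabla g)^\perp$. They preserve area, and $dt=\omega\,ds$. For $\psi=Z(t)\chi(c)$ with $\chi\ge0$, the integral equals
$$\int\chi(c)\int\mu\omega|Z'|-\kappa Z\,dt\,dc.$$
This is negative if $\chi$ is concentrated near the level of $\gamma$ and $Z$ is a slightly mollified indicator function of $\gamma$ with the appropriate sign. ∎

**Setting II (Edges).** Let $\gamma(s)$ be a smooth curve parametrized by arc length, with normal $v(s)=(\cos\theta(s),\sin\theta(s))$ and $\gamma'=v^\perp$. We make the following assumptions.

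- The map $\Psi(s,r):=\gamma(s)+rv(s)$ is a diffeomorphism from an open rectangle containing $[0,\ell]\times\{0\}$ onto a neighborhood of $\overline\Omega$.
- We have $\gamma(s)\in\Omega$ for $0<s<\ell$ and $\gamma(s)\notin\overline\Omega$ for $s\notin[0,\ell]$.
- Near $\gamma(0)$ and $\gamma(\ell)$, the set $\Omega$ is one side of a $C^1$ curve transversal to $\gamma$.

On this neighborhood we put $v(\Psi(s,r)):=v(s)$, and the image is $f=1$ for $r>0$ and $f=0$ otherwise. The *turning angle* is
$$\Theta^*:=\max_{[0,\ell]}\theta-\min_{[0,\ell]}\theta.$$

**Lemma 2.2.** *In Setting II the following hold.*

(i) *If $\Theta^*<2\mu$, there is a calibration depending only on $s$ such that $\rho=1$ and $b'=-\theta'$ near $[0,\ell]$.*

(ii) *If $\Theta^*>2\mu$, there is $Z\in C_c^\infty(0,\ell)$ with $\int\mu|Z'|-\theta'Z\,ds<0$.*

*Proof.* The Jacobian of $\Psi$ has modulus $1+r\theta'$, and
$$\operatorname{div}\big(\rho(s)v+b(s)v^\perp\big)=\frac{\rho\theta'+b'}{1+r\theta'}. \tag{4}$$
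For (i), let $\rho$ be a cutoff function that equals 1 near $[0,\ell]$ and is supported in a slightly larger interval. A primitive $b$ of $-\rho\theta'$ then has oscillation less than $2\mu$, and we center its range at zero. For $S$ take a large multiple of $s$.

For (ii), choose $0<s_1<s_2<\ell$ with $|\theta(s_2)-\theta(s_1)|>2\mu$ and mollify $\pm1_{[s_1,s_2]}$. ∎

## 3. Steered Haar-wavelet shrinkage.

A position at level $k$ is a block $Q$ of $2^k\times2^k$ pixels with center $x_Q$. Let $w_{\pm\pm}$ be the means of $w$ over its four quadrants, and set
$$\nabla_Qw:=\frac1{2^kh}\begin{pmatrix}w_{++}+w_{+-}-w_{-+}-w_{--}\\ w_{++}-w_{+-}+w_{-+}-w_{--}\end{pmatrix},\qquad D_Qw:=\frac{w_{++}-w_{+-}-w_{-+}+w_{--}}{4^{k-1}h^2}.$$
Up to sign, the Haar coefficients are $h_k\nabla_Qw$ and $h_k^2D_Qw$, where $h_k:=2^{k-2}h$. By symmetry, both stencils are exact for quadratic polynomials. Thus, for smooth $w$,
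$$|\nabla_Qw-\nabla w(x_Q)|+h\,|D_Qw-\partial_1\partial_2w(x_Q)|\le Ch^2\sup_{\operatorname{conv}Q}|\nabla^3w|. \tag{5}$$

All sums over $Q$ run through the blocks that contain a missing pixel, and $k$ denotes the level of $Q$. Let $\varphi_\Lambda(t):=\min_y\{\frac12(t-y)^2+\Lambda|y|\}$ be the Huber function. By [8, Theorem 4.5], Algorithm S converges from every initial image to a minimizer $u_h$ of
$$E(w):=\sum_Q\varphi_{\lambda p_k}(h_k\,v_Q\cdot\nabla_Qw)+\varphi_{\mu\lambda p_k}(h_k\,v_Q^\perp\cdot\nabla_Qw)+\varphi_{\lambda q_k}(h_k^2D_Qw)$$
among the admissible images. Our results hold for every minimizer.

We write
$$\delta:=\lambda/h,\qquad \eta:=\max_Q|v_Q-v(x_Q)|,\qquad \varepsilon:=h+\delta+\eta.$$
In Settings I and II, all estimates are understood for sufficiently small $\varepsilon$. The constants $c,C>0$ do not depend on $h$, $\lambda$, or the $v_Q$. With $P:=\sum_k2^{k-2}p_k$, let
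$$\alpha_k:=2^{k-2}p_k/P,\qquad \beta_k:=4^{k-2}q_k/P,\qquad \beta:=\sum_k\beta_k,$$
so that $\sum_k\alpha_k=1$. Evaluating all fields at $x_Q$, we define the seminorm $F=\sum_QF_Q$ and the linear forms $L_y$ by
$$F_Q(w):=h^2\alpha_k\big(|v\cdot\nabla_Qw|+\mu|v^\perp\cdot\nabla_Qw|\big)+h^3\beta_k|D_Qw|,$$
$$L_y(w):=h^2\sum_Q\alpha_k\,y\cdot\nabla_Qw.$$

Let $e$ vanish at the known pixels. The adjoint of the stencil $\nabla_Q$ is its negative, so (5) gives
$$L_y(e)=-h^2\sum_xe(x)\operatorname{div}y(x)+O\big(h^2\|\nabla^3y\|_\infty\|e\|_1\big). \tag{6}$$
Let $I$ denote piecewise bilinear interpolation. On the cell $\operatorname{conv}Q$ of a first-level block we have $\nabla Iw=\nabla_Qw+O(h|D_Qw|)$. In particular,
$$\big|\,\|e\|_1-\|Ie\|_{L^1}\big|\le Ch\|\nabla Ie\|_{L^1}\le ChF(e). \tag{7}$$

For a calibration we put $z:=\rho v+bv^\perp$ and $G:=F-L_z=\sum_QG_Q$. With $t_-:=\max(-t,0)$, the bounds in (1) imply
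$$ch^2\big((v\cdot\nabla_Qw)_-+|v^\perp\cdot\nabla_Qw|+h|D_Qw|\big)\le G_Q(w)\le2F_Q(w). \tag{8}$$
Consequently, every first-level block satisfies
$$\int_{\operatorname{conv}Q}(v\cdot\nabla Iw)_-+|v^\perp\cdot\nabla Iw|\,dx\le C\big(G_Q(w)+hF_Q(w)\big). \tag{9}$$

**Lemma 3.1.** *Let $w$ be admissible with $F(w)\le C_0$. Then, with constants that may depend on $C_0$,*
$$F(u_h)\le F(w)+C\varepsilon,\qquad C\|u_h-f\|_1\ge L_v(f)-F(w)-C\varepsilon. \tag{10}$$
*If a calibration exists, then also*
$$G(u_h)\le G(w)+C\varepsilon,\qquad \|u_h-w\|_1\le C\big(G(w)+\varepsilon\big). \tag{11}$$

*Proof.* Since $\Lambda|t|-\Lambda^2/2\le\varphi_\Lambda(t)\le\Lambda|t|$ and there are $O(h^{-2})$ blocks,
$$(1-C\eta)F-C\delta\le\frac h{\lambda P}E\le(1+C\eta)F.$$
Together with $E(u_h)\le E(w)$, this gives the first part of (10). The second part follows from
$$F(u_h)\ge L_v(u_h)\ge L_v(f)-C\|u_h-f\|_1,$$
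where we used (6).

Let $e:=u_h-w$. By (1) and integration by parts,
$$\int|Ie|\,dx\le\int|Ie|\operatorname{div}(Sv^\perp)\,dx\le C\int|v^\perp\cdot\nabla Ie|\,dx.$$
Hence (7) and (9) yield $\|e\|_1\le C(G(u_h)+G(w)+h)$. In particular, $\|e\|_1$ is bounded. Since $\operatorname{div}z=0$, formula (6) gives $L_z(e)=O(h^2)$. Now (10) implies the first part of (11), and the second part follows from the bound for $\|e\|_1$. ∎

## 4. Convergence for smooth images.

We can now decide when a smooth image is reproduced.

**Theorem 4.1.** *Consider Setting I.*

(i) *If $\mu>\mu^*(\overline\Omega)$, then $\|u_h-f\|_1\le C(h+\delta+\eta)$.*

(ii) *If $\mu<\mu^*(\Omega)$, then $\|u_h-f\|_1\ge c$.*

(iii) *If $\kappa\not\equiv0$ in $\Omega$, then $\|u_h-f\|_1\ge c\delta-C(h+\eta)$. Thus the order in $\delta$ in* (i) *is sharp.*

*Proof.* (i) Use the calibration of Lemma 2.1. We have $v\cdot\nabla_Qf>0$, $v^\perp\cdot\nabla_Qf=O(h^2)$, and $D_Qf=O(1)$. Hence $G(f)=O(h)$, and (11) applies with $w=f$.

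(ii) Scale the function $\psi$ of Lemma 2.1 so that $|\nabla\psi|\le|\nabla g|/2$, and put $w:=f+\psi$. Then $v\cdot\nabla_Qw>0$, and (5) and (6) give
$$F(w)-L_v(f)=\big(F(w)-L_v(w)\big)+L_v(\psi)=\int\mu|v^\perp\cdot\nabla\psi|-\kappa\psi\,dx+O(h).$$
The assertion follows from (10).

(iii) Choose $\psi\in C_c^\infty(\Omega)$ with $\int\kappa\psi\,dx=1$, and put $w:=f+\tau\delta\psi$ with $0<\tau\le1$. For the first term of $E$ we use $\varphi_\Lambda(t)\ge\Lambda t-\Lambda^2/2$. This is an equality at $w$, because $v_Q\cdot\nabla_Qw\ge c$ and $\delta$ is small. For the other two terms we use
$$0\le\varphi_\Lambda(t+t')\le t^2/2+\Lambda|t'|,$$
where $t$ comes from $\tau\delta\psi$ and $t'$ from $f$. After multiplication by $h/(\lambda P)$, the inequality $E(u_h)\le E(w)$ yields
$$L_v(u_h)\le L_v(w)+C\tau^2\delta+C(h+\eta).$$
Here replacing $v_Q$ by $v$ costs $O(\eta)$, since $F(u_h)$ and $F(w)$ are bounded. By (6) it follows that
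$$C\|u_h-f\|_1\ge\tau\delta-C\tau^2\delta-C(h+\eta).$$
It remains to fix a small $\tau$. ∎

*Remark* 4.2. Suppose that the guess in Algorithm (C) consists of the samples of a bounded function $g$ as in Setting I and agrees with the known pixels. Smoothing with a Gaussian whose width is a fixed number of pixels gives $\eta=O(h)$. If $\mu^*(\overline\Omega)<1$ and $\lambda=o(h)$, the output therefore converges to the guess, whatever the true image in the hole is.

Without steering, the method behaves quite differently. The first-order terms drop out of the first variation of $E$, and the diagonal coefficients determine the accuracy.

**Theorem 4.3.** *Let $v_Q=(1,0)$ for all $Q$. Let $\overline\Omega$ lie in the interior of a closed axis-parallel square $B$ of side $L$. Suppose that $f$ consists on $B$ of the samples of $u\in C^4(B)$ with $\partial_1u\,\partial_2u\ne0$ everywhere. If $\lambda/h\to0$ and $\lambda/h^2\to\infty$, then for all small $h$,*
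$$\max_x|u_h(x)-f(x)|\le2\sigma_m L^4\max_B|\partial_1^2\partial_2^2u|,\qquad \sigma_m:=\sum_{k=1}^m16^{k-2}.$$

*Proof.* Let $e:=u_h-f$ and $M:=\max_B|\partial_1^2\partial_2^2u|$. Let $N_1\le L^2/h^2$ be the number of first-level blocks in our sums, and let $y$ be the mean of $|h_1^2D_Qe|$ over them. Summing $4h_1^2D_Qe$ over any of the four quadrants with vertex $x$ gives $\pm e(x)$. Hence $\max|e|\le N_1y$.

For small $h$, every first-order coefficient of $f$ exceeds its threshold in modulus, with constant sign in each channel. Since $\sum_Q\nabla_Qe=0$ at every level, these channels do not contribute to $E'(f)e$. All diagonal coefficients of $f$ are below half of their thresholds, so that
$$E'(f)e=\sum_Qh_k^4\,D_Qf\,D_Qe.$$
Applying the diagonal stencil and then its adjoint to $f$ gives an average of $\partial_1^2\partial_2^2u$ over points of $B$. There are at most $N_1$ missing pixels, and therefore $|E'(f)e|\le\sigma_mh^4MN_1^2y$.

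Put $\Lambda:=\lambda q_1$. For $|t|\le\Lambda/2$, a comparison of second derivatives shows that
$$\varphi_\Lambda(t+t')-\varphi_\Lambda(t)-tt'\ge\varphi_{\Lambda/2}(t').$$
We use this for the first-level diagonal terms and convexity for all other terms. By Jensen's inequality,
$$0\ge E(u_h)-E(f)\ge N_1\varphi_{\Lambda/2}(y)-\sigma_mh^4MN_1^2y.$$
Since $\varphi_{\Lambda/2}(y)\ge\frac12y\min(y,\Lambda/2)$, we obtain $\min(y,\Lambda/2)\le2\sigma_mML^2h^2$. As $\Lambda/h^2\to\infty$, the minimum equals $y$ for small $h$. This proves the claim. ∎

## 5. Convergence for edges.

We turn to Setting II. A sharp oblique edge has large diagonal coefficients, so $f$ is no longer a good comparison image. We use blurred edges instead and describe them in the stretched variable $\zeta=r/\sqrt h$.

Let $U_0(s,\zeta):=1_{\{\zeta>0\}}$. A *profile* is a function $U\in U_0+L^1(\mathbb R^2)$ that is nondecreasing in $\zeta$ and equals $U_0$ for $s\notin[0,\ell]$. With $a:=|v_1v_2|=\frac12|\sin2\theta|$, we define
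$$\mathcal I(U):=\mu|\partial_sU|(\mathbb R^2)-\iint\theta'\,(U-U_0)\,ds\,d\zeta+\beta\int_0^\ell a(s)\,|\partial_\zeta^2U(s,\cdot)|(\mathbb R)\,ds. \tag{12}$$
The derivatives are understood as measures, with infinite variation if they are not finite measures, and $0\cdot\infty:=0$. By slicing, the last integral is the total variation of $v_1v_2\,\partial_\zeta^2U$ on the strip $(0,\ell)\times\mathbb R$. We refer to [2] for the standard facts on functions of bounded variation. If $\Theta^*<2\mu$ and $b$ is as in Lemma 2.2, the first two terms of (12) equal the total mass of the nonnegative measure $\mu|\partial_sU|-b\,\partial_sU$.

Put $d(s):=\min(s,\ell-s)$. We call a profile *regular* if $U(s,\zeta)=W(s,\zeta/\pi(s))$ on the strip, where

- $W$ is smooth on $[0,\ell]\times\mathbb R$ and equals $U_0$ for large $|\zeta|$;
- $\pi$ is smooth and positive on $(0,\ell)$ and is a multiple of $\sqrt d$ near both ends.

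**Lemma 5.1.** *The infimum of $\mathcal I$ over all profiles equals its infimum over the regular profiles.*

*Proof.* Let $\mathcal I(U)<\infty$. Then $s\mapsto U(s,\cdot)-U_0$ is a curve of bounded variation in $L^1(\mathbb R)$, with norm bounded by some $M$. The number $|\partial_sU|(\mathbb R^2)$ is its variation on $(0,\ell)$ plus the norms of its two traces. We modify $U$ on the strip in four steps. Each step increases $\mathcal I$ by at most $o(1)$ as its own parameter $\sigma$ tends to zero.

1. Replace $U$ by $(U-\sigma)/(1-2\sigma)$, truncated to $[0,1]$. Monotonicity gives $|U-U_0|\le M/|\zeta|$, so the new profile equals $U_0$ for $|\zeta|>M/\sigma$. The first and third terms grow at most by the factor $(1-2\sigma)^{-1}$. For the third term, note that $\partial_\zeta U$ tends to zero at $\pm\infty$, so setting it to zero outside an interval does not increase its variation. The second term converges by dominated convergence.

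2. Mollify in $\zeta$. The interior variation and the third term do not increase, while the traces and the second term converge. Now all $\zeta$-derivatives are bounded.

3. Extend the function beyond the strip by its traces, mollify in $s$, and restrict to the strip. The interior variation does not increase, and all other contributions converge. Call the result $W$.

4. Let $\pi_0$ be smooth and nondecreasing on $(0,\infty)$, with $\pi_0(t)=\sqrt t$ near 0 and $\pi_0(t)=1$ for $t\ge1$. Put $\pi:=\pi_0(d/\sigma)$ and $U(s,\zeta):=W(s,\zeta/\pi(s))$. The second and third terms change by $O(\sigma)$. Since $\int|\zeta|\,\partial_\zeta W\,d\zeta=\|W(s,\cdot)-U_0\|_{L^1}$, we have
$$\int|\partial_sU|\,d\zeta\le C+|\pi'(s)|\,\|W(s,\cdot)-U_0\|_{L^1}.$$
Thus the variation on $\{d<\sigma\}$ exceeds the two former trace terms by at most $O(\sigma)$, and the new traces of $U-U_0$ vanish. ∎

For a regular profile $U$, let $\tilde w(\Psi(s,r)):=U(s,r/\sqrt h)$. Let $w^U$ be the admissible image that equals $\tilde w$ at the missing pixels.

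**Lemma 5.2.** *For a regular profile $U$, we have $F(w^U)\le C$ and $\|w^U-f\|_1\le C\sqrt h$. Moreover, $Iw^U-\tilde w$ has $L^1$-norm $O(h)$ near $\overline\Omega$. If $\Theta^*<2\mu$, then*
$$G(w^U)=\sqrt h\,\mathcal I(U)+O(h|\log h|).$$

*Proof.* The function $\tilde w$ differs from the sharp edge only in the lens $|r|\le C\sqrt{hd(s)}$, $0<s<\ell$. We discard the $O(1)$ blocks within distance $C_1h$ of the two endpoints, where $C_1$ is large. They contribute $O(h)$ to $F$ and $G$. By transversality, every other block that meets the lens lies in $\Omega$, and $w^U$ is constant on the remaining blocks of our sums.

We have $|\partial_s^i\partial_\zeta^jU|\le Cd^{-i-j/2}$ for $i+j\le3$. Hence $|\nabla^j\tilde w|\le C(hd)^{-j/2}$ for $d\ge h$ and $j\le3$. Since the lens has width $O(\sqrt{hd})$, the first three assertions follow.

By (5) and the chain rule, the blocks meeting the lens satisfy
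$$\begin{aligned}
(v\cdot\nabla_Qw^U)_-&=O(h^{1/2}d^{-3/2}),\\
v^\perp\cdot\nabla_Qw^U&=\partial_sU+O(h^{1/2}d^{-3/2}),\\
hD_Qw^U&=v_1v_2\,\partial_\zeta^2U+O(h^{1/2}d^{-3/2}).
\end{aligned}\tag{13}$$
The same error bound covers a shift of the evaluation point by $O(h)$ and the Jacobian factor $1+r\theta'$. Its integral over the part of the lens with $d\ge h$ is at most $Ch\int_h^\ell dt/t=O(h|\log h|)$. The set $\{d\le Ch\}$ contributes $O(h)$ to $\sqrt h\,\mathcal I(U)$. Since $\rho=1$ on the lens and $dr=\sqrt h\,d\zeta$, the formula follows. ∎

**Theorem 5.3.** *Consider Setting II.*

(i) *If $\Theta^*<2\mu$, then $\|u_h-f\|_1\le C(\sqrt h+\delta+\eta)$.*

(ii) *If $\Theta^*>2\mu$, then $\|u_h-f\|_1\ge c$.*

*Proof.* Part (i) follows from (11) and Lemma 5.2.

For (ii), take $Z$ from Lemma 2.2 and scale it so that $\Psi(s,r)\in\Omega$ whenever $0<s<\ell$ and $|r|\le|Z(s)|$. Construct $w$ as above from
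$$\tilde w=U\big(s,(r+Z(s))/\sqrt h\big)$$
with a regular profile $U$. Since $Z$ vanishes near the ends, the bounds for $\nabla^j\tilde w$ remain valid in the displaced lens, and $F(w)\le C$.

The diagonal terms and the errors made in replacing sums by integrals are now bounded by $Ch\int(hd)^{-1/2}ds=O(\sqrt h)$. Moreover, $v\cdot\nabla\tilde w\ge0$. Therefore
$$F(w)-L_v(w)=\mu\iint|\partial_s\tilde w|\,ds\,dr+O(\sqrt h)\le\mu\int|Z'|\,ds+O(\sqrt h).$$
By (4) we have $\kappa\,dx=\theta'\,ds\,dr$, so (6) gives
$$L_v(w-f)=-\int\theta'Z\,ds+O(\sqrt h).$$
Thus $F(w)-L_v(f)\le-c$, and (10) finishes the proof. ∎

The next theorem identifies the leading term of the error. We write
$$U_h(s,\zeta):=Iu_h\big(\Psi(s,\sqrt h\,\zeta)\big).$$

**Theorem 5.4.** *In Setting II, let $\Theta^*<2\mu$ and $\delta+\eta=o(\sqrt h)$. Then every sequence $h\to0$ has a subsequence along which $U_h$ converges locally in $L^1$ to a minimizer $U$ of $\mathcal I$ and*
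$$h^{-1/2}\|u_h-f\|_1\to\|U-U_0\|_{L^1}. \tag{14}$$
*In particular, the error has exact order $\sqrt h$ unless $\gamma([0,\ell])$ is an axis-parallel segment.*

*Proof.* By (11) and Lemmas 5.1 and 5.2,
$$\limsup h^{-1/2}G(u_h)\le\inf\mathcal I. \tag{15}$$

*Compactness.* Fix a regular profile $V$ and put $e:=u_h-w^V$. Let $e_h(s,\zeta):=Ie(\Psi(s,\sqrt h\zeta))$, extended by zero. By (7), (9), and (11), the functions $e_h$, $\partial_se_h$, and $\partial_\zeta e_h$ are bounded in $L^1(\mathbb R^2)$. Hence a subsequence of $e_h$ converges locally in $L^1$ to some $e_0\in L^1$, which vanishes for $s\notin[0,\ell]$.

By Lemma 5.2, $U_h\to U:=V+e_0$ locally in $L^1$. By (9), the integral of $(\partial_\zeta U_h)_-$ over a compact subset of the strip is $O(\sqrt h)$. Thus $U$ is a profile.

*Lower bound.* Let $(s_Q,\zeta_Q)$ be the stretched coordinates of $x_Q$. Define measures $\nu_h$ and $\nu_h'$ by placing at these points the masses
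$$h^{3/2}\alpha_k\,v^\perp\cdot\nabla_Qu_h\qquad\text{and}\qquad h^{5/2}\beta_k\,D_Qu_h,$$
respectively. Their total variations are bounded by (8) and (15).

For a smooth test function $\psi(s,\zeta)$ with compact support, let $\psi_h:=\psi(s,r/\sqrt h)$ and $y:=\psi_hv^\perp$. Then $\operatorname{div}y=\partial_s\psi/(1+r\theta')$ and $\nabla^3y=O(h^{-3/2})$. Applying (6) to $e$ and (13) to $w^V$, we get
$$\int\psi\,d\nu_h=h^{-1/2}\big(L_y(e)+L_y(w^V)\big)\to-\iint e_0\,\partial_s\psi+\iint\psi\,\partial_sV.$$
Hence $\nu_h\to\partial_sU$ weakly$^*$.

If $\psi$ is supported in the open strip, summation by parts and (5) give
$$\int\psi\,d\nu_h'=\beta h^{3/2}\sum_xu_h(x)\big(v_1v_2\,\partial_\zeta^2\psi+O(\sqrt h)\big)\to\beta\iint v_1v_2\,U\,\partial_\zeta^2\psi .$$
Here $x$ runs through a band of width $O(\sqrt h)$, on which $h^{3/2}\sum|u_h(x)|$ is bounded. Hence $\nu_h'\to\beta v_1v_2\,\partial_\zeta^2U$ weakly$^*$ on the strip.

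Let $\mathcal I_R(U)$ be the mass in $\{|\zeta|<R\}$ of the two nonnegative measures $\mu|\partial_sU|-b\,\partial_sU$ and $\beta|v_1v_2\,\partial_\zeta^2U|$, the latter restricted to the strip. Since $|b|<\mu$, lower semicontinuity yields
$$\liminf h^{-1/2}\sum_{|\zeta_Q|<R}G_Q(u_h)\ge\mathcal I_R(U). \tag{16}$$
Letting $R\to\infty$ and using (15), we see that $U$ minimizes $\mathcal I$.

*Tails.* For large $R$, the image $w^V$ is constant on every block with $|\zeta_Q|\ge R$. The support of $e_h$ is bounded in $s$. Thus (9), (15), and (16) imply
$$\limsup\iint_{|\zeta|>R+1}|e_h|\le C\limsup\iint_{|\zeta|>R+1}|\partial_se_h|\le C\big(\mathcal I(U)-\mathcal I_R(U)\big).$$
The right-hand side tends to zero as $R\to\infty$, so $e_h\to e_0$ in $L^1(\mathbb R^2)$. Near $\overline\Omega$, the function $If$ differs from $1_{\{r>0\}}$ by $O(h)$ in $L^1$, and $F(f)\le C$. Now (14) follows from (7) and Lemma 5.2.

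Finally, if the arc is not an axis-parallel segment, then $a\not\equiv0$ and $\mathcal I(U_0)=\infty$. Hence no limit in (14) is zero. ∎

For many edges the limit problem can be solved in closed form. Put
$$A(s):=\int_0^sa(t)\,dt,\qquad A:=A(\ell),\qquad \Theta:=\theta(\ell)-\theta(0).$$

**Theorem 5.5.** *In addition to the hypotheses of Theorem 5.4, let $a>0$ almost everywhere on $(0,\ell)$. Suppose that, for both signs and all $s\in[0,\ell]$,*
$$b_\pm(s):=-\mu+(2\mu\mp\Theta)\frac{A(s)}A\pm\big(\theta(s)-\theta(0)\big)\in[-\mu,\mu]. \tag{17}$$
*Then, on the strip, $U_h$ converges locally in $L^1$ to the ramp*
$$U(s,\zeta)=\min\Big\{1,\max\Big\{0,\ \frac12+\frac\Theta{4\mu}+\frac\zeta\Delta\Big\}\Big\},\qquad \Delta:=\Big(\frac{16\mu\beta A}{4\mu^2-\Theta^2}\Big)^{1/2},$$
*and*
$$\|u_h-f\|_1=\Big(1+\frac{\Theta^2}{4\mu^2}\Big)\frac{\ell\Delta}4\sqrt h+o(\sqrt h).$$

*Proof.* It suffices to show that the ramp is the only minimizer of $\mathcal I$. For a profile $U$ of finite energy, let
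$$m_+(s):=\int_{-\infty}^0U\,d\zeta,\qquad m_-(s):=\int_0^\infty(1-U)\,d\zeta.$$
These functions vanish outside $[0,\ell]$, and their total variations add up to at most $|\partial_sU|(\mathbb R^2)$. By (17) we have $\mu|m_\pm'|(\mathbb R)\ge\int_0^\ell b_\pm'm_\pm\,ds$. Since $\int(U-U_0)\,d\zeta=m_+-m_-$, it follows that
$$\mathcal I(U)\ge\int_0^\ell\frac{a(s)}A\Big[(2\mu-\Theta)m_++(2\mu+\Theta)m_-+\beta A\,|\partial_\zeta^2U(s,\cdot)|(\mathbb R)\Big]ds.$$
Equality holds if $U$ is independent of $s$ on the strip.

Fix $s$ such that the bracket is finite. Let $1/t$ be the Lipschitz constant of $U(s,\cdot)$ and let $y:=U(s,0)$. Then
$$m_+\ge ty^2/2,\qquad m_-\ge t(1-y)^2/2,\qquad |\partial_\zeta^2U(s,\cdot)|(\mathbb R)\ge2/t.$$
All three are equalities exactly for the ramp of width $t$ with value $y$ at zero. The function
$$\frac t2\big((2\mu-\Theta)y^2+(2\mu+\Theta)(1-y)^2\big)+\frac{2\beta A}t$$
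has its only minimum at $y=\frac12+\frac\Theta{4\mu}$ and $t=\Delta$. As $a>0$ almost everywhere, the minimizer of $\mathcal I$ is unique. The error formula follows from (14). ∎

## 6. Examples.

We apply the results to the thresholds of Algorithm (C). Here $\mu=1$ and
$$\beta=\frac{\lambda_{11}}{4\lambda}\,\frac{\sum_{k=1}^m2^{3k/2}}{\sum_{k=1}^m2^{k/2}} .$$
Thus $\beta=\lambda_{11}/(2\lambda)$ for one level. For a fixed ratio $\lambda_{11}/\lambda$, the width $\Delta$ grows like $2^{m/2}$. Statements about ramps refer to the regime of Theorem 5.4.

Our *first example* is a straight edge. If it is oblique, then (17) holds because $b_\pm$ is linear. For $m=1$, a gap of $n_0$ pixel lengths is closed by a ramp whose width in pixels is asymptotically
$$\sqrt{n_0\,|\sin2\theta|\,\lambda_{11}/\lambda}.$$
If the edge is axis-parallel, then $G(f)=0$, and (11) gives the smaller error $O(h+\delta+\eta)$. This agrees qualitatively with [8, Figure 2], where Algorithm (C) does well on the horizontal line but leaves errors on the circle. The parameters used there are, however, not in our asymptotic regime.

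The *second example* is a circle of radius $R$, with an annular sector of angle $\Theta$ as the hole. By Theorem 5.3, the arc is recovered for $\Theta<2$ and not for $\Theta>2$. Separate sectors do not interact for small $h$. Suppose that an annulus around the circle is missing except for a few narrow known sectors. Then four equally spaced known sectors suffice, whereas three of total angle less than $2\pi-6$ never do.

If $\Theta<2$ and $\theta$ runs through $[-\Theta/2,\Theta/2]$, then $b_\pm$ is odd in $\theta$, and for $\theta\ge0$,
$$b_\pm=\pm\theta+\Big(1\mp\frac\Theta2\Big)\frac{\sin^2\theta}{\sin^2(\Theta/2)}.$$
Clearly $0\le b_+\le1$ and $b_-\ge-1$. Also $b_-\le1$, because $\sin^2\theta/(1+\theta)$ increases on $[0,1]$. Hence Theorem 5.5 applies for all $\Theta<2$ and gives
$$\Delta^2=\frac{16\beta R\sin^2(\Theta/2)}{4-\Theta^2}.$$
As $\Theta$ approaches two radians, the width diverges and the ramp shifts to the inside of the circle.

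The *third example* shows that steering can do harm. Let the true image $u$ be smooth with $\partial_1u\,\partial_2u\neq0$ at $x_0$, and let $\Omega$ be the disk of radius $L/3$ around $x_0$. Take the guess
$$g=u+L^2\psi\big((\cdot-x_0)/L\big),$$
where $\psi\ne0$ is a fixed smooth function supported in the open disk of radius $1/3$. The second derivatives of $g$ are bounded uniformly in $L$, and its gradient stays close to $\nabla u(x_0)$ on the hole. Hence $\mu^*(\overline\Omega)=O(L)$.

Fix a small $L$ and let $h\to0$ with $h^2\ll\lambda\ll h$. By Remark 4.2, Algorithm (C) converges to $g$, so its mean error over the hole has exact order $L^2$. By Theorem 4.3, Algorithm (B), which uses no guess, has maximal error $O(L^4)$.
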